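\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ttl}[1]{\textup{\textbf{(#1)}}}
\newenvironment{proof}{\par\medskip\noindent\textbf{PROOF:} }{\hfill$\square$\par\medskip}
\newenvironment{pfof}[1]{\par\medskip\noindent\textbf{PROOF of #1:} }{\hfill$\square$\par\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Speed and Sparsity Limits of Average Consensus\\ over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

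\begin{abstract}
A network of $n$ agents that computes an average by iterating one fixed matrix over the field $\F_p$ terminates within $n-1$ steps. We show that this bound cannot be improved even on graphs of bounded degree and logarithmic diameter. If $n$ is prime then, for all but finitely many $p$, every averaging matrix on every tree with $n$ vertices takes exactly $n-1$ steps, and each tree has such a matrix for infinitely many $p$. We then ask how many directed links averaging requires. For every $p>n$ we prove that $n+(2-o(1))\ln n/\ln\ln n$ links are necessary, and for every $p$ not dividing $n$ we construct a network with at most $n+6\log_2 n+2$ links. The construction also gives the asymptotically optimal trade-off between links and time: with $n+k$ links, where $\log n\ll k\ll n$, the least convergence time is $(2+o(1))\,n/k$. The results on links hold over the real numbers as well.
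\end{abstract}

\section{Introduction}
Distributed averaging is a basic step in estimation and control over networks. In its simplest form, each agent repeatedly replaces its state by a fixed linear combination of the states that it can read. Pasqualetti, Borra, and Bullo \cite{PBB} proposed to run this iteration modulo a prime $p$, so that states and messages come from a finite alphabet. They proved that a network of $n$ agents, with $p\nmid n$, computes the average exactly when all rows and columns of its matrix sum to one and its characteristic polynomial is $s^{n-1}(s-1)$. The computation then ends within $n-1$ steps. Their procedure for recovering the real-valued average uses a characteristic $p>n$.

This criterion tests a given matrix. It does not tell the designer which graphs carry such a matrix, or how much time can be saved by choosing the weights well, and the existence and speed of weights on a given graph are listed as open questions in \cite{PBB}. Both questions become much harder when the agents must agree on the average. To agree on some value, they only need to copy the state of a root along a spanning tree. In this paper we prove lower bounds on the time and on the number of links that averaging requires, and we construct networks that show how sharp these bounds are.

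\medskip\noindent
\textbf{Related work} The model of \cite{PBB} has been extended to leader-following and to agents with vector states \cite{XH,ZLZ,HLA}. For design, \cite{PBB} offers the solution of polynomial equations and Kronecker products of small networks, while the recent work \cite{HLA} generates consensus matrices by similarity transformations. These methods do not optimize the convergence time or the number of links. The related question of which patterns allow a nilpotent matrix over a finite field, without constraints on row and column sums, is studied in \cite{VV}. There too the answer depends on the field.

Over the real numbers, the standard fixed matrices that average in finite time are those of de Bruijn graphs \cite{DCZ}. They have at least $2n-2$ links. More is known when the weights may change at every step. A tree can then average in as many steps as its diameter, and hence a connected undirected graph in at most twice its radius \cite{Geo}. Hendrickx, Jungers, Olshevsky, and Vankeerberghen \cite{HJOV} gave the first lower bound exceeding the diameter, for a graph of diameter two that needs three steps. Necessary conditions for directed graphs and time-varying nonnegative weights with positive diagonals appear in \cite{HSJ}. The prime factors of $n$ are known to restrict finite-time gossip, where groups of agents take their arithmetic mean \cite{SLJJ,LLAS}. Our obstruction on trees also involves a prime factor of $n$, but it applies to arbitrary weights. For a fixed matrix with arbitrary weights, we know of no earlier lower bound on time of larger order than the diameter, and none on links that exceeds $n$ by an unbounded amount.

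We borrow four ideas from elsewhere. The existence proof for trees follows Friedland's approach to inverse eigenvalue problems \cite{Fri}. The lower bound on links uses the Wronskian argument of Voloch \cite{Vol} and of Brownawell and Masser \cite{BM}. The construction uses addition chains \cite{Bra}. Its underlying graph, a bouquet of equal cycles, is the extremal graph for the diameter bound of Gol'dberg \cite{Gol}.

\medskip\noindent
\textbf{Contributions} We make three contributions.

First, we determine the optimal averaging time on trees of prime order, in all but finitely many characteristics. It equals $n-1$, whatever the shape of the tree (Theorem \ref{thm:tree}). On a balanced binary tree this is exponential in the diameter, and thus in the time needed by time-varying weights. For general $n$ we obtain the lower bound $\ell-1$, where $\ell$ is the largest prime factor of $n$, again for all but finitely many $p$. The statement is not vacuous, since every tree averages over a set of primes of positive density. An example shows that exceptional characteristics $p>n$ do occur.

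Second, we show that if $p>n$, then an averaging network has at least $n+(2-o(1))\ln n/\ln\ln n$ directed links (Theorem \ref{thm:links}). Strong connectivity accounts for only $n$ of them. In particular, a long directed ring with a bounded number of extra links cannot average over any such field, wherever the links are placed and however the weights are chosen.

Third, for every $n\ge4$ and $p\nmid n$ we construct an averaging network with at most $n+6\log_2n+2$ links (Theorem \ref{thm:design}). For $p>n$, the minimum number of links is therefore $n+(\log n)^{1+o(1)}$. With a budget of $n+k$ links, where $k/\log n\to\infty$ and $k/n\to0$, the construction is asymptotically the fastest possible, including the leading constant. We also show that the lower bound needs an assumption on the characteristic, because $n+O(\log p)$ links suffice whenever $p\nmid n$.

\medskip\noindent
\textbf{Paper organization} Section \ref{sec:notation} fixes the notation, and Section \ref{sec:model} describes the model. The lower bounds on time and on links are proved in Sections \ref{sec:trees} and \ref{sec:links}. Section \ref{sec:design} gives the construction, and Section \ref{sec:conclusion} lists what remains open. A lemma on polynomials is proved in the Appendix.

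\section{Notation and Preliminary Concepts}\label{sec:notation}
The symbol $\F$ denotes an arbitrary field, and $\one$ denotes the column vector of ones. For $A\in\F^{n\times n}$ we write $P_A(s)=\det(sI-A)$, and $\adj A$ for the adjugate. The multiplicity of $a\in\F$ as a root of a nonzero polynomial $f$ is $\ord_af$.

The directed graph $\mc G(A)$ of a matrix $A=[a_{ij}]$ has vertices $1,\dots,n$ and a \emph{link} $j\to i$ of weight $a_{ij}$ whenever $i\ne j$ and $a_{ij}\neq0$. Diagonal entries need no communication and are not counted as links. The diameter of a strongly connected graph is the largest length of a shortest directed path between two vertices.

A matrix is \emph{compatible} with an undirected graph if each of its links joins two adjacent vertices. Its diagonal is unrestricted. Given weights $w_{ij}\in\F$ on the edges $\{i,j\}$ of an undirected graph, the \emph{Laplacian} is
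\[
L(w)=\sum_{\{i,j\}}w_{ij}(e_i-e_j)(e_i-e_j)^\tr ,
\]
where $e_1,\dots,e_n$ is the standard basis.

We use two standard facts about a number field $K$ \cite{Neu}. For each prime $\ell$, the $\ell$-adic valuation of $\Q$ extends to $K$, with a residue field of characteristic $\ell$. The primes $p$ that split completely in $K$ have positive density, and the prime ideals above them have residue field $\F_p$. The following result is needed only for Corollary \ref{cor:tradeoff}.

\begin{theorem}\ttl{Diameter of a sparse directed graph \cite{Gol}}\label{thm:goldberg}
A strongly connected directed graph with $n$ vertices and $n+k$ links, where $k\ge1$, has diameter at least $2(n-1)/(k+1)$.
\end{theorem}

\section{Models of Average Consensus Networks}\label{sec:model}
Each of $n\ge2$ agents holds one element of $\F$, and the vector of states evolves by $x(t+1)=Ax(t)$. We call $A\in\F^{n\times n}$ an \emph{averaging matrix} if
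\begin{equation}\label{eq:def}
A\one=\one,\qquad \one^\tr A=\one^\tr,\qquad P_A(s)=s^{n-1}(s-1).
\end{equation}
Over $\F_p$ with $p\nmid n$, these are exactly the row-stochastic matrices that drive every state to $n^{-1}\one^\tr x(0)$ \cite[Theorem 6.1]{PBB}. We allow other fields because our proofs pass through them. The \emph{convergence time} $T(A)\le n-1$ is the size of the largest Jordan block of $A$ for the eigenvalue $0$. The next lemma collects the basic properties. Part (ii) is essentially \cite[Theorem 4.4]{PBB}.

\begin{lemma}\ttl{Properties of averaging matrices}\label{lem:basic}
Let $A$ be an averaging matrix over $\F$. Then
\begin{enumerate}
\item $n\neq0$ in $\F$, and $\adj(I-A)=n^{-1}\one\one^\tr$;
\item $A^t=n^{-1}\one\one^\tr$ if and only if $t\ge T(A)$; and
\item $\mc G(A)$ is strongly connected, with diameter at most $T(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalue $1$ is simple, so the right and left kernels of $I-A$ are spanned by $\one$ and $\one^\tr$. Hence $\adj(I-A)=c\one\one^\tr$ for some $c$. Taking traces gives $nc=P_A'(1)=1$, which proves (i). Consequently, $\F^n$ is the direct sum of the span of $\one$ and the invariant subspace $\one^\perp=\{x:\one^\tr x=0\}$. On $\one^\perp$ the matrix $A$ is nilpotent of index $T(A)$, and (ii) follows. Finally, all entries of $A^{T(A)}$ are nonzero, which gives (iii).
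\end{proof}

\section{Analysis of Average Consensus on Trees}\label{sec:trees}
Let $A$ be compatible with a tree, and let its rows and columns sum to one. Removing an edge $\{i,j\}$ splits the tree into two parts. Adding the row sums over one part and subtracting the column sums over the same part gives $a_{ij}=a_{ji}$. Thus the candidates for averaging on a tree are the matrices
\[
A=I-L(w),
\]
with one weight for each of the $n-1$ edges.

\subsection{Convergence time}
On a path, $T(A)=n-1$ is forced by the diameter. Our first result gives the same value for every tree of prime order, outside a finite set of characteristics.

\begin{theorem}\ttl{Convergence time on trees}\label{thm:tree}
Let $n\ge2$, and let $\ell$ be the largest prime factor of $n$. There is a finite set $E_n$ of primes such that, for every prime $p\notin E_n$, every averaging matrix $A\in\F_p^{n\times n}$ compatible with a tree satisfies
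\[
T(A)\ge \ell-1 .
\]
In particular, if $n$ is prime and $p\notin E_n$, then $T(A)=n-1$.
\end{theorem}

The theorem applies, for instance, to balanced binary trees of prime order, which have maximum degree at most $3$ and diameter at most $2\log_2n$.

\begin{example}\ttl{An exceptional characteristic}\label{ex:exception}\upshape
The set $E_n$ may contain primes larger than $n$. Over $\F_{41}$, the matrix
\[
A=\begin{bmatrix}
0&0&1&0&0\\ 0&0&1&0&0\\ 1&1&-8&7&0\\ 0&0&7&1&-7\\ 0&0&0&-7&8
\end{bmatrix}
\]
is compatible with a tree of diameter $3$, and its rows and columns sum to one. It has rank $3$, and $A$, $A^2$, $A^3$ all have trace $1$. Hence $P_A(s)=s^4(s-1)$ and $T(A)=3<n-1$. \hfill$\square$
\end{example}

To prove the theorem we move the question from characteristic $p$ to characteristic zero, and from there to characteristic $\ell$, where averaging is impossible. After rescaling, an averaging matrix leaves a nilpotent Laplacian in characteristic $\ell$. On a forest, such a Laplacian is very constrained.

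\begin{lemma}\ttl{Nilpotent Laplacians of forests}\label{lem:forest}
Let $L$ be the Laplacian of a forest with nonzero weights in $\F$, and suppose that $L^t=0$. If a component of the forest has $m\ge2$ vertices, then $m\le t$, and $m=0$ in $\F$.
\end{lemma}
\begin{proof}
We may assume that the forest consists of this component. Let $Lx=0$. Adding these equations over one side of an edge $\{i,j\}$ gives $w_{ij}(x_i-x_j)=0$. So the kernel of $L$ is spanned by $\one$. A nilpotent matrix with a one-dimensional kernel is similar to a single Jordan block, and therefore $t\ge m$. Since $m\ge2$, the kernel of this block lies in its image. Thus $\one=Ly$ for some $y$, and $m=\one^\tr\one=\one^\tr Ly=0$ in $\F$.
\end{proof}

\begin{pfof}{Theorem \ref{thm:tree}}
Fix a tree with $n$ vertices and put $t=\ell-2$. By Lemma \ref{lem:basic}, an averaging matrix on this tree with $T(A)\le t$ gives a solution of
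\begin{equation}\label{eq:fast}
n\,(I-L(w))^{t}=\one\one^\tr .
\end{equation}
This is a system of polynomial equations in $w$ with integer coefficients.

Suppose that \eqref{eq:fast} has a solution in a number field $K$, and let $\nu$ be an extension of the $\ell$-adic valuation to $K$. Let $c$ be a weight of least valuation. Then $\nu(c)<0$, since otherwise every entry on the left of \eqref{eq:fast} would have positive valuation. The entries of $M=L(w)/c$ have nonnegative valuation. Multiplying \eqref{eq:fast} by $L(w)$ and dividing by $nc^{t+1}$ gives
\[
M\,(c^{-1}I-M)^t=0 .
\]
Now pass to the residue field, which has characteristic $\ell$. The element $c^{-1}$ reduces to zero, so the reduction $\bar M$ satisfies $\bar M^{t+1}=0$. Moreover, $\bar M$ is the Laplacian, with nonzero weights, of the forest of those edges whose weight has valuation $\nu(c)$. This forest has at least one edge. By Lemma \ref{lem:forest} it has a component whose order is a positive multiple of $\ell$ and is at most $t+1=\ell-1$, a contradiction.

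Hence \eqref{eq:fast} has no solution in the algebraic closure of $\Q$. By Hilbert's Nullstellensatz, its equations generate the unit ideal of $\Q[w]$. Clearing denominators, we find a positive integer $D$ in the ideal that they generate in $\mathbb Z[w]$. So \eqref{eq:fast} has no solution in $\F_p$ unless $p$ divides $D$. Let $E_n$ consist of the prime divisors of these integers $D$, one for each of the finitely many trees with $n$ vertices.
\end{pfof}

\subsection{Admissible characteristics}
The same lemma shows that the matrices in Theorem \ref{thm:tree} exist for infinitely many $p$.

\begin{theorem}\ttl{Existence of averaging matrices on trees}\label{thm:exist}
Every tree with $n\ge2$ vertices has a compatible averaging matrix over $\F_p$ for all $p$ in a set of primes of positive density.
\end{theorem}

\begin{example}\ttl{Stars}\label{ex:star}\upshape
For a star, existence and time can be determined for every $n\ge2$ and every $p>n$. Let $w_1,\dots,w_{n-1}$ be the weights, and put $z=s-1$ and $Q(z)=\prod_i(z+w_i)$. Eliminating the leaves gives
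\[
P_A(s)=Q(z)\Big(z+\sum_i\frac{w_iz}{z+w_i}\Big)=z\big(nQ(z)-zQ'(z)\big).
\]
The map $Q\mapsto nQ-zQ'$ multiplies $z^j$ by $n-j$, so it is injective on polynomials of degree less than $n$. Therefore $P_A(s)=z(z+1)^{n-1}$ if and only if $Q(z)=((z+1)^n-z^n)/n$. This says that the weights are the numbers $1/(1-\omega)$, where $\omega\ne1$ ranges over the $n$-th roots of unity. So the star averages over $\F_p$ if and only if $p\equiv1\pmod n$. No weight equals $1$, so the diagonal block of $A$ indexed by the leaves is invertible. Thus $A$ has rank $n-1$, and $T(A)=n-1$. \hfill$\square$
\end{example}

\begin{pfof}{Theorem \ref{thm:exist}}
Write $\det(zI+L(w))=z^n+\sum_{j=1}^{n-1}c_j(w)z^{n-j}$, where $c_j$ is a homogeneous polynomial of degree $j$ with integer coefficients. The system
\[
c_j(w)=\binom{n-1}{j}\lambda^j,\qquad j=1,\dots,n-1,
\]
consists of $n-1$ homogeneous equations in the $n$ unknowns $(w,\lambda)$. It therefore has a nonzero solution in the algebraic closure of $\Q$. If $\lambda=0$, then $w\ne0$ and $L(w)$ is nilpotent, which Lemma \ref{lem:forest} excludes in characteristic zero. So we may scale the solution to have $\lambda=1$. Then $\det(zI+L(w))=z(z+1)^{n-1}$, and $I-L(w)$ is an averaging matrix over a number field $K$. For all but finitely many of the primes $p$ that split completely in $K$, the weights can be reduced modulo a prime ideal above $p$. The reduced matrix satisfies \eqref{eq:def} over $\F_p$.
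\end{pfof}

Slow convergence has a further consequence. If $n$ is an odd prime, then for a set of characteristics of density one half, no tree with $n$ vertices averages at all.

\begin{corollary}\ttl{Quadratic obstruction}
Let $n$ and $p\notin E_n$ be odd primes. If some tree with $n$ vertices has a compatible averaging matrix over $\F_p$, then $p$ is a square modulo $n$.
\end{corollary}
\begin{proof}
Let $A$ be such a matrix, so that $p\ne n$, and write $n=2d+1$. The form $x^\tr y$ on $\one^\perp$ has determinant $n$ in the basis of the vectors $e_i-e_{i+1}$. By Theorem \ref{thm:tree}, $A$ acts on $\one^\perp$ as one nilpotent Jordan block of size $2d$. The subspace $A^d\one^\perp$ thus has dimension $d$, and the form vanishes on it because $A$ is symmetric. A nondegenerate form in $2d$ variables that vanishes on a subspace of dimension $d$ has determinant $(-1)^d$ times a square. Hence $(-1)^dn$ is a square modulo $p$, and quadratic reciprocity gives the claim.
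\end{proof}

\section{Analysis of Sparse Average Consensus Networks}\label{sec:links}
An averaging matrix on a tree has $2n-2$ links. A directed graph can be strongly connected with only $n$ links, so it is natural to ask how close to $n$ an averaging network can come. When $p>n$, the excess must grow with the number of agents.

\begin{theorem}\ttl{Links required for average consensus}\label{thm:links}
Let $\F$ have characteristic zero or greater than $n$. If an averaging matrix $A\in\F^{n\times n}$ has $n+k$ links, and $r=k+1$, then
\begin{equation}\label{eq:links}
n\le 5r^3(16r)^{r/2}.
\end{equation}
Consequently $k\ge(2-o(1))\ln n/\ln\ln n$ as $n\to\infty$, uniformly over such fields.
\end{theorem}

\begin{example}\ttl{Directed rings}\upshape
If $k=0$, then $\mc G(A)$ is a directed ring. The row and column sums force all links to have the same weight $w\neq0$, so $P_A(s)=(s-1+w)^n-w^n$. Since $n\ne0$ in $\F$, this polynomial has distinct roots. A ring with $n\ge3$ therefore never averages. \hfill$\square$
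\end{example}

The idea of the proof is as follows. When $k$ is small, $P_A$ is a sum of few products of linear factors. Two of these products can take part in a cancellation only if their exponents are close, and this gives approximate linear relations among the numbers of agents on different cycles. The identity in Lemma \ref{lem:basic}(i) shows that there are enough such relations to bound $n$. The statement about exponents is the next lemma, a version of the estimates in \cite{Vol,BM}. We prove it in the Appendix in order to cover positive characteristic. A \emph{circuit} is a linearly dependent family all of whose proper subfamilies are independent.

\begin{lemma}\ttl{Multiplicities in a circuit of polynomials}\label{lem:wronskian}
Let $\F$ have characteristic zero or greater than $n$, and let $\mc A\subset\F$ be finite. Let $f_0,\dots,f_q\in\F[s]$ be a circuit of nonzero polynomials of degree at most $n$, each of which is a constant times a product of factors $s-a$ with $a\in\mc A$. Then, for all $a\in\mc A$ and all $i,j$,
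\[
|\ord_af_i-\ord_af_j|\le(|\mc A|-1)\binom q2 .
\]
\end{lemma}

\begin{pfof}{Theorem \ref{thm:links}}
The graph $\mc G(A)$ is strongly connected, so $k\ge0$. We may assume that $n>(r+1)r^{r/2}$, since otherwise \eqref{eq:links} holds.

\smallskip\noindent
\textit{Step 1: the diagonal takes few values.}
Call a link $u\to v$ \emph{plain} if it is the only link leaving $u$ and the only link entering $v$. For a plain link, the sums of column $u$ and of row $v$ give $a_{uu}=1-a_{vu}=a_{vv}$. All out-degrees are positive and their sum is $n+k$. Hence at most $k$ vertices have out-degree at least two, and at most $2k$ links leave these vertices. The same holds for in-degrees, so at least $n-3k$ links are plain. By strong connectivity, a cycle of plain links is the whole graph. If there is no such cycle, the plain links partition the vertices into at most $3k$ paths, possibly of length zero. In either case the diagonal takes at most $3k+1$ values.

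Let $\mc A$ consist of these values together with $0$ and $1$, so that $|\mc A|\le3r$, and let $V_a=\{v:a_{vv}=a\}$. It suffices to prove that
\begin{equation}\label{eq:class}
|V_a|\le\tfrac32\,r^2(16r)^{r/2}\qquad\text{for all }a\in\mc A .
\end{equation}
The weights of the links leaving a vertex of $V_1$ are nonzero and sum to zero, so there are at least two of them. Thus $|V_1|\le k$. From now on, fix $a\neq1$ with $V_a$ nonempty.

\smallskip\noindent
\textit{Step 2: the determinant has few terms.}
A \emph{packing} is a set, possibly empty, of vertex-disjoint directed cycles of $\mc G(A)$. The Leibniz expansion gives
\begin{equation}\label{eq:expansion}
\sum_Cf_C(s)=s^{n-1}(s-1),\qquad f_C(s)=\gamma_C\prod_{v\text{ not covered by }C}(s-a_{vv}),
\end{equation}
where $C$ ranges over the packings and $\gamma_C\ne0$ is, up to sign, the product of the weights of the links of $C$.

The incidence matrix of $\mc G(A)$ has rank $n-1$ over every field, so its kernel has dimension $r$. The indicator vector of the links of a packing lies in this kernel. Working over $\F_2$, we see that there are at most $2^r$ packings. Let $y_C\in\{0,1\}^{V_a}$ indicate the vertices of $V_a$ covered by $C$. This vector is a linear function of the indicator of the links of $C$. Working over $\Q$, we see that the vectors $y_C$ span a rational space of dimension at most $r$.

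Consider the family formed by all the polynomials $f_C$ and by $f_*(s)=-s^{n-1}(s-1)$. Let $\mc R$ be the set of integer vectors $y_C-y_{C'}$ such that $f_C$ and $f_{C'}$ lie in a common circuit of this family. A circuit has at most $2^r+1$ members, and $\ord_af_C=|V_a|-\one^\tr y_C$. Lemma \ref{lem:wronskian} therefore gives
\begin{equation}\label{eq:balanced}
|\one^\tr\rho|\le\tfrac32\,r\,4^r\qquad\text{for all }\rho\in\mc R .
\end{equation}

\smallskip\noindent
\textit{Step 3: over $\F$, the vector $\one$ lies in the span of $\mc R$.}
Let $v\in V_a$. The sum of $f_C(s)$ over the packings that do not cover $v$ is $s-a$ times the $v$-th diagonal entry of $\adj(sI-A)$. By Lemma \ref{lem:basic}(i), its value at $s=1$ is $(1-a)/n$. Since $\sum_Cf_C(1)=0$, we obtain
\begin{equation}\label{eq:span}
\sum_Cf_C(1)\,y_C=\frac{a-1}{n}\,\one\qquad\text{in }\F^{V_a}.
\end{equation}
Every linear relation is a sum of relations supported on circuits, as one sees by repeatedly subtracting such a relation to shrink the support. Apply this to the relation $f_*+\sum_Cf_C=0$ from \eqref{eq:expansion}. Let $\lambda_*f_*+\sum_C\lambda_Cf_C=0$ be one of the summands, and choose a packing $C_0$ with $\lambda_{C_0}\ne0$. Because $f_*(1)=0$, we have $\sum_C\lambda_Cf_C(1)=0$, and hence
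\[
\sum_C\lambda_Cf_C(1)\,y_C=\sum_C\lambda_Cf_C(1)\,(y_C-y_{C_0}).
\]
The right side lies in the $\F$-span of $\mc R$. Adding over the summands shows that the left side of \eqref{eq:span} lies in this span. Since $a\ne1$, so does $\one$.

\smallskip\noindent
\textit{Step 4: passage to the integers.}
Choose $\rho_1,\dots,\rho_m\in\mc R$ that are independent over $\F$ and whose $\F$-span contains $\one$. Some $m\times m$ minor $\Delta$ of the integer matrix $[\rho_1\cdots\rho_m]$ is nonzero in $\F$. Then $\Delta$ is a nonzero integer, and $m\le r$ by Step 2. Let $\Delta_i$ be the same minor with $\rho_i$ replaced by $\one$. Cramer's rule gives
\begin{equation}\label{eq:cramer}
\Delta\one-\sum_{i=1}^m\Delta_i\rho_i=0
\end{equation}
in $\F^{V_a}$. The matrices involved have entries in $\{0,1,-1\}$, so Hadamard's inequality bounds $|\Delta|$ and each $|\Delta_i|$ by $r^{r/2}$. Every coordinate on the left of \eqref{eq:cramer} is thus an integer of absolute value at most $(r+1)r^{r/2}<n$. By the assumption on the characteristic, \eqref{eq:cramer} holds over the integers. Adding its coordinates and using \eqref{eq:balanced}, we find
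\[
|V_a|\le|\Delta|\,|V_a|\le\sum_{i=1}^m|\Delta_i|\,|\one^\tr\rho_i|\le r\cdot r^{r/2}\cdot\tfrac32\,r\,4^r ,
\]
which is \eqref{eq:class}. Finally, \eqref{eq:links} gives $\ln n\le\frac r2\ln r+O(r)$, and the asymptotic statement follows.
\end{pfof}

\section{Design of Sparse Average Consensus Networks}\label{sec:design}
We now show that a logarithmic excess of links is enough. The construction is explicit, and it works over every field in which $n$ is invertible.

\subsection{Network design via addition chains}
The network consists of $h$ directed cycles through a common hub, one further agent, and $O(\log n)$ additional links. The additional links cancel the contribution of the long cycles to the characteristic polynomial.

\begin{theorem}\ttl{Sparse averaging networks}\label{thm:design}
Let $n\ge4$ be nonzero in $\F$, and let $2\le h\le n-2$ be an integer. There is an averaging matrix $A\in\F^{n\times n}$ with at most $n+h+6\log_2n$ links, at most two nonzero diagonal entries, and
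\[
T(A)\le2\Big\lceil\frac{n-2}{h}\Big\rceil+2 .
\]
\end{theorem}

\begin{example}\ttl{The two extreme choices of $h$}\upshape
The choice $h=2$ gives at most $n+6\log_2n+2$ links. For $n=6$ over $\F_7$, with the agents ordered as $u,v,y_1,y_2,z_2,z_1$ in the notation of the proof, the matrix is
\[
A=\begin{bmatrix}
6&6&1&1&0&1\\ 5&2&1&0&0&0\\ 1&0&0&0&0&0\\ 0&0&1&0&0&0\\ 1&0&0&0&0&0\\ 2&0&5&0&1&0
\end{bmatrix}.
\]
For $h=n-2$ the construction uses only the edges of a star and one directed link between two leaves. It averages in at most $4$ steps for every $p\nmid n$. Without that link, and for $p>n$, Example \ref{ex:star} shows that averaging requires $p\equiv1\pmod n$ and takes $n-1$ steps. \hfill$\square$
\end{example}

\begin{lemma}\ttl{Cancellation along an addition chain}\label{lem:chain}
Let $m\ge1$, and let $Q\in\F[\zeta]$ be a linear combination of $1,\zeta,\zeta^{m-1},\zeta^m$ with $Q(1)=Q'(1)=0$. Then $Q$ is a linear combination of at most $1+2\log_2m$ polynomials $(\zeta^i-1)(\zeta^j-1)$ with $i,j\ge1$ and $i+j\le m$.
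\end{lemma}
\begin{proof}
A polynomial of degree at most one with $Q(1)=Q'(1)=0$ is zero, which settles $m=1$. For $m\ge2$, form a decreasing sequence that starts with $m,m-1$ and continues until it reaches $1$, by halving the last term if it is even and subtracting one if it is odd. At most $1+2\log_2m$ terms exceed $1$. Each such term $\sigma$ is a sum $i+j$ of two later terms, possibly equal. Take these terms in decreasing order, and subtract from $Q$ the multiple of $(\zeta^i-1)(\zeta^j-1)$ that removes $\zeta^\sigma$. This changes only the coefficients of $\zeta^\sigma,\zeta^i,\zeta^j,1$, and it preserves $Q(1)=Q'(1)=0$. The final remainder has degree at most one, so it is zero.
\end{proof}

\begin{pfof}{Theorem \ref{thm:design}}
Put $m=\lceil(n-2)/h\rceil$, and define $\kappa=1/n$ and $\theta=(n-2)(1-\kappa)$ in $\F$. Then
\begin{equation}\label{eq:theta}
n-2-\theta=1-2\kappa,\qquad \kappa\theta=(1-2\kappa)(1-\kappa).
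\end{equation}

\smallskip\noindent
\textit{Step 1: the initial network.}
Select two agents $u$ and $v$. Divide the others into $h$ nonempty groups of sizes $m_1,\dots,m_h\in\{m-1,m\}$, with $m_1=m$. Join each group with $u$ into a directed cycle, called a \emph{petal}, all of whose weights are $1$. Label the first two petals as
\[
u\to y_1\to\dots\to y_{m_1}\to u,\qquad u\to z_{m_2}\to\dots\to z_1\to u .
\]
Next, add the following amounts to the weights, where an absent link or self-loop has weight zero:
\[
\begin{array}{c|c|c|c|c|c}
u\to u& v\to v& v\to u& u\to v& y_1\to v& y_1\to u\\ \hline
1-h-\kappa+\theta& 1-\kappa&\kappa&\kappa-\theta&\theta&-\theta
\end{array}
\]
At every agent, the incoming weights now sum to one, and so do the outgoing weights, with the self-loop included in both sums.

Let $R(\zeta)$ be the sum, over all directed cycles through $u$ that avoid $v$, of the product of the weights times $\zeta^d$, where $d$ is the number of agents other than $u$ on the cycle. The self-loop at $u$ is included with $d=0$. At present this polynomial is
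\[
R_0(\zeta)=1-h-\kappa+\theta-\theta\zeta+\sum_{i=1}^h\zeta^{m_i}.
\]
By \eqref{eq:theta}, $R_0(1)=1-\kappa$ and $R_0'(1)=1-2\kappa$.

\smallskip\noindent
\textit{Step 2: chords.}
For $i,j\ge1$ with $i+j\le m$, a \emph{chord} of type $(i,j)$ and value $x$ is the following modification. Add $x$ to the weights of $y_i\to z_j$ and $u\to u$, and subtract $x$ from the weights of $y_i\to u$ and $u\to z_j$. These agents exist because $i,j\le m-1$. A chord preserves all row and column sums and creates at most three links. It does not alter the weights along $u\to y_1\to\dots\to y_{m_1}$ or along $z_{m_2}\to\dots\to z_1\to u$. Each cycle counted by $R$ uses at most one link or self-loop that a chord can modify. Hence the effects of several chords on $R$ add up, and each chord contributes
\[
x(\zeta^{i+j}-\zeta^i-\zeta^j+1)=x(\zeta^i-1)(\zeta^j-1).
\]
Apply Lemma \ref{lem:chain} to $Q=\kappa+(1-2\kappa)\zeta-R_0$. After at most $1+2\log_2m$ chords, we have
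\begin{equation}\label{eq:return}
R(\zeta)=\kappa+(1-2\kappa)\zeta .
\end{equation}
Let $A$ be the resulting matrix. Only $u$ and $v$ can have nonzero diagonal entries. Since $m\le n/2$, the number of links is at most
\[
(n-2+h)+4+3(1+2\log_2m)\le n+h+6\log_2n .
\]

\smallskip\noindent
\textit{Step 3: the characteristic polynomial.}
List $u,v$ first and write $A=\left[\begin{smallmatrix}H&B\\ C&Z\end{smallmatrix}\right]$, with $H$ of size $2\times2$. The matrix $Z$ has zero diagonal and an acyclic graph. A path in this graph has at most $m$ vertices, because it either stays in one petal or crosses one link $y_i\to z_j$ and then has at most $i+j$ vertices. So $\det(I-\zeta Z)=1$, and $N=(I-\zeta Z)^{-1}$ is a polynomial matrix of degree at most $m-1$. The Schur complement of $I-\zeta Z$ in $I-\zeta A$ is
\[
S=I-\zeta H-\zeta^2BNC=
\begin{bmatrix}
1-\zeta R(\zeta)&-\kappa\zeta\\
-(\kappa-\theta)\zeta-\theta\zeta^2&1-(1-\kappa)\zeta
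\end{bmatrix}.
\]
Substituting \eqref{eq:return}, we get
\[
\det(I-\zeta A)=\det S=1-\zeta+\big(\kappa\theta-(1-2\kappa)(1-\kappa)\big)(\zeta^2-\zeta^3).
\]
By \eqref{eq:theta} this equals $1-\zeta$. Therefore $P_A(s)=s^{n-1}(s-1)$, and $A$ is an averaging matrix.

\smallskip\noindent
\textit{Step 4: the convergence time.}
Block inversion gives
\[
(1-\zeta)(I-\zeta A)^{-1}=
\begin{bmatrix}0&0\\0&(1-\zeta)N\end{bmatrix}
+\begin{bmatrix}I\\ \zeta NC\end{bmatrix}(\adj S)\begin{bmatrix}I&\zeta BN\end{bmatrix}.
\]
The entries of $\adj S$ have degree at most two, so the right side has degree at most $2m+2$. As a power series, the left side is $I+\sum_{t\ge1}(A^t-A^{t-1})\zeta^t$. Hence $A^t$ is constant for $t\ge2m+2$, and Lemma \ref{lem:basic}(ii) gives $T(A)\le2m+2$.
\end{pfof}

\subsection{Network design with a budget of links}
Let $T^*_\F(n,k)$ be the least convergence time of an averaging matrix in $\F^{n\times n}$ with at most $n+k$ links. Theorem \ref{thm:links} shows that, when $p>n$, no such matrix exists if $k$ is too small. Once $k$ is of larger order than $\log n$, and of smaller order than $n$, averaging is asymptotically as fast as the smallest possible diameter allows.

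\begin{corollary}\ttl{Trade-off between links and time}\label{cor:tradeoff}
If $k/\log n\to\infty$ and $k/n\to0$, then
\[
T^*_\F(n,k)=(2+o(1))\,\frac nk ,
\]
uniformly over all fields $\F$ in which $n\neq0$.
\end{corollary}
\begin{proof}
For the upper bound, take $h=\lfloor k-6\log_2n\rfloor$ in Theorem \ref{thm:design}. For the lower bound, a strongly connected graph with at most $n+k$ links has diameter at least $2(n-1)/(k+1)$. This is Theorem \ref{thm:goldberg} unless the graph is a ring, and a ring has diameter $n-1$. Now apply Lemma \ref{lem:basic}(iii).
\end{proof}

Our last result shows that Theorem \ref{thm:links} fails in small characteristic. Over a fixed finite field a bounded excess of links suffices, which is impossible over the real numbers.

\begin{corollary}\ttl{Sparse networks over small fields}
If $n\ge4$ and $p\nmid n$, then there is an averaging matrix in $\F_p^{n\times n}$ with at most $n+7+12\log_2(p+3)$ links.
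\end{corollary}
\begin{proof}
Write $n=n_0+pq$ with $4\le n_0\le p+3$, and build the network of Theorem \ref{thm:design} on $n_0$ agents with $h=2$. If $q=0$ we are done. Otherwise, attach to $u$ two new petals with $q\lceil p/2\rceil$ and $q\lfloor p/2\rfloor$ agents, and subtract $2$ from the self-loop at $u$. All row and column sums equal one, and $R$ increases by
\[
\eta^{\lceil p/2\rceil}+\eta^{\lfloor p/2\rfloor}-2,\qquad\text{where }\eta=\zeta^q .
\]
As a polynomial in $\eta$ over $\F_p$, this expression and its derivative vanish at $1$. By Lemma \ref{lem:chain}, at most $1+2\log_2p$ chords of types $(qi,qj)$ between the two new petals cancel it. The Schur complement $S$ is then unchanged, so the new matrix is an averaging matrix. The number of its links exceeds $n$ by at most $(2+6\log_2n_0)+2+3(1+2\log_2p)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
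Exact averaging with a fixed matrix meets obstructions that connectivity and distance do not detect. On a tree of prime order, outside finitely many characteristics, no choice of weights improves on the general bound of $n-1$ steps. For $p>n$, the sparsest averaging networks have $n+(\log n)^{1+o(1)}$ links. With $n+k$ links and $\log n\ll k\ll n$, the best networks are asymptotically as fast as their size and number of links permit.

Several questions are not settled here. Our two bounds on the excess of links differ by a factor of order $\log\log n$, which comes from Hadamard's inequality in the proof of Theorem \ref{thm:links}. Theorem \ref{thm:tree} is weak when all prime factors of $n$ are small, and we do not know whether every tree needs $n-1$ steps for all large $p$, as stars and paths do. We have also not bounded the primes in $E_n$. It would be useful to know whether balanced binary trees remain slow when $p$ is only polynomial in $n$.

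\section*{APPENDIX}
The Wronskian of $q$ polynomials is the determinant of the $q\times q$ matrix of their derivatives of orders $0,\dots,q-1$. An invertible linear change of the polynomials multiplies it by a nonzero constant.

\begin{pfof}{Lemma \ref{lem:wronskian}}
Put $b=\binom q2$, and let $W_i$ be the Wronskian of the polynomials $f_j$ with $j\ne i$. Any $q$ members of the circuit form a basis of the same space. So the $W_i$ are nonzero constant multiples of one polynomial $W$.

We first check that $W\neq0$. Choose a basis of this space consisting of monic polynomials of distinct degrees $d_1,\dots,d_q\le n$. In their Wronskian, the coefficient of $s^{d_1+\dots+d_q-b}$ is the Vandermonde determinant $\prod_{i<j}(d_j-d_i)$. It is nonzero because the characteristic is zero or exceeds $n$.

Let $D=\sum_{j=0}^q\deg f_j$ and $\mu_a=\min_j\ord_af_j$. Each term in the expansion of $W_i$ involves $b$ differentiations in total. For every $i$ and $a$ we therefore have
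\[
\deg W\le D-\deg f_i-b,\qquad \ord_aW\ge\sum_{j\ne i}\ord_af_j-b .
\]
For each $a\in\mc A$, use the second inequality with an index $i$ that attains $\mu_a$. Since $\sum_{a\in\mc A}\ord_af_j=\deg f_j$, adding over $a$ gives
\[
\deg W\ge D-\sum_{a\in\mc A}\mu_a-|\mc A|\,b .
\]
Comparing with the first inequality, we obtain for every $i$
\[
\sum_{a\in\mc A}(\ord_af_i-\mu_a)=\deg f_i-\sum_{a\in\mc A}\mu_a\le(|\mc A|-1)\,b .
\]
All summands on the left are nonnegative. Hence each $\ord_af_i$ lies between $\mu_a$ and $\mu_a+(|\mc A|-1)b$, as required.
\end{pfof}

\end{document}
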